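\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\Cp}{\mathcal C_p}
\newcommand{\Sp}{\mathcal S_p}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Recovering the Abundances without the Vertices:\\ Rank-Independent Robustness of NMF\\ under the Expanded Sufficiently Scattered Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robustness analyses of nonnegative matrix factorization (NMF), $X\approx WH^\top$, usually recover the vertices $W$ and then deduce the abundances $H$. We ask whether $H$ can be recovered when $W$ cannot, and prove that it can under the expanded sufficiently scattered condition ($p$-SSC). Suppose that the rank is at least $2p^2$, that $W$ is stochastic and well conditioned, and that every data point carries noise of $\ell_1$ norm $\ve$. The optimal $\ell_1$ error is then of order $\min\{1,\ve p\}$ for the vertices, and of order $\min\{1,\ve(1+p\|h\|_2)\}$ for an abundance vector $h$. In particular, well-mixed data points can be unmixed at a constant noise level, whatever the rank. We also find the optimal rate for larger $p$, and show that a constrained minimum-volume NMF satisfies the bound on the abundances on average when the components are balanced.
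\end{abstract}

\section{Introduction}

Consider data points $x_i\approx Wh_i$, $i=1,\dots,n$, where $W\in\R^{m\times r}$ and each $h_i$ lies in the simplex $\Delta^r=\{h\ge0\mid e^\top h=1\}$, with $e$ the all-ones vector. In matrix form, $X\approx WH^\top$, where $H$ is the row stochastic matrix with rows $h_i^\top$. We call the columns of $W$ the \emph{vertices} and the vectors $h_i$ the \emph{abundances}. In a topic model, they are the topics and the topic proportions of the documents. As in~\cite{BGS}, we speak of NMF even though $W$ may have negative entries.

\paragraph{Minimum-volume NMF and the expanded SSC}
Without noise, minimizing $\vol(W)=\det(W^\top W)$ identifies both factors if $H$ satisfies the sufficiently scattered condition (SSC)~\cite{Fu,Lin}. For noisy data, Barbarino, Gillis and Saha~\cite{BGS} study the min-vol NMF problem
\begin{equation}\label{eq:minvol}
\min_{W,H}\ \vol(W)\quad\text{such that}\quad \|x_i-Wh_i\|\le\ve\ \text{ and }\ h_i\in\Delta^r\ \text{ for all } i,
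\end{equation}
where $\|\cdot\|$ is the Euclidean norm. They assume that the true $H$ is \emph{$p$-SSC}, meaning that
\[
\Cp:=\Sp\cap\R^r_+\subseteq\cone(H^\top),\qquad\text{where}\quad \Sp:=\{x\in\R^r\mid e^\top x\ge p\|x\|\}.
\]
This is the uniform pixel purity condition of~\cite{Lin}. It is separability for $p=1$, and it approaches the SSC as $p\to\sqrt{r-1}$. Under this condition, they prove that~\eqref{eq:minvol} approximately recovers $W$ for small $\ve$. A bound for $H$ follows by inverting $W$.

\paragraph{Question: can $H$ be recovered when $W$ cannot?}
In the separable case the vertices are among the data points, so it is natural to find them first. Under the $p$-SSC, however, all the data points may be \emph{well mixed}, in the sense that $\|h_i\|=\cO(1/p)$. Replacing a stochastic vertex by any other probability vector then moves each data point by only $\cO(1/p)$ in the $\ell_1$ norm. For large $p$, a tiny amount of noise therefore hides a vertex, and an analysis that goes through $W$ gives nothing. Are the abundances lost at the same noise level? We have not found this question in the literature. We show that they are not, and determine how much noise they tolerate.

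\paragraph{The noise model}
Our main interest is in $\ell_1$ noise, that is, noise in total variation. The proofs apply to any norm $\|\cdot\|_\bullet$ on $\R^m$, provided that the conditioning of $W$ is measured accordingly.

\begin{definition}\label{def:feas}
Fix $\ve,\lambda>0$ and $\mu\ge1$. A pair $(W,H)$ is \emph{feasible} for $X$ if $H$ is row stochastic, $\|x_i-Wh_i\|_\bullet\le\ve$ for all $i$, and $W$ has a left inverse $L$ such that
\[
\|Lz\|_1\le\lambda\|z\|_\bullet\quad\text{and}\quad\|WLz\|_\bullet\le\mu\|z\|_\bullet\qquad\text{for all } z\in\R^m.
\]
The \emph{relative noise level} is $\eta:=\lambda\mu\ve$.
\end{definition}

If $m=r$, one can take $\mu=1$. For the $\ell_1$ norm and a column stochastic $W$, the parameter $\lambda$ is an $\ell_1$ condition number, similar to that of~\cite{AGM}, and one can take $\mu=\lambda$. For the Euclidean norm, the pseudoinverse gives $\lambda=\sqrt r/\sigma_r(W)$ and $\mu=1$.

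\paragraph{Summary of the main contributions}
We work under the following assumption.

\begin{assumption}\label{ass}
We have $r\ge3$ and $1\le p<\sqrt{r-1}$. The ground truth $(W^\#,H^\#)$ is feasible for $X$, and $H^\#$ is $p$-SSC. We write
\[
q=\sqrt{r-p^2},\qquad \omega=\frac{\sqrt r}{q},\qquad \gamma=\min\{q-1,1\},\qquad \Gamma=\frac{\omega^3}{\gamma^2}.
\]
\end{assumption}

The factor $\Gamma$ is bounded by an absolute constant when $p^2\le r/2$, and it equals $(1-p^2/r)^{-3/2}$ when $p^2\le r-4$. Our first result says that all feasible $p$-SSC factorizations have nearly the same abundances.

\begin{theorem}\label{th:upper}
Under Assumption~\ref{ass}, let $(W^*,H^*)$ be any feasible pair such that $H^*$ is $p$-SSC. There is a permutation matrix $\Pi$ such that, for all $i$ and $j$,
\begin{align}
\|h_i^*-\Pi h_i^\#\|_1&\le C\,\Gamma\eta\,\big(1+p\|h_i^\#\|\big),\label{eq:H}\\
\|(W^\#-W^*\Pi)e_j\|_\bullet&\le C\,\Gamma\eta\,p\,\max_k\|w_k^*\|_\bullet,\label{eq:W}
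\end{align}
where $C$ is an absolute constant.
\end{theorem}

Both bounds are attained, already for square and well-conditioned $W$.

\begin{theorem}\label{th:lower}
Let $m=r\ge3$, $\|\cdot\|_\bullet=\|\cdot\|_1$, $\lambda=5$ and $\mu=1$. Let $1\le p<\sqrt{r-1}$ and $\ve>0$, and let $1\le\ell\le r/2$ be an integer. There are a matrix $X$ and two feasible pairs, with $W^\#,W^*$ column stochastic and $H^\#,H^*$ both $p$-SSC, such that $\frac1{2\sqrt\ell}\le\|h_1^\#\|\le\frac1{\sqrt\ell}$ and, for every permutation matrix $\Pi$,
\[
\|h_1^*-\Pi h_1^\#\|_1\ge c\,\min\big\{1,\ \omega^3\ve\,(1+p\|h_1^\#\|)\big\}.
\]
For $\ell=1$, moreover, $\|(W^\#-W^*\Pi)e_1\|_1\ge c\min\{1,\omega^3\ve p\}$. Here $c>0$ is an absolute constant.
\end{theorem}

No estimator can distinguish the two pairs of Theorem~\ref{th:lower}, and two probability vectors are at $\ell_1$ distance at most $2$. For $\ell_1$ noise, stochastic vertices and $p^2\le r-4$, the two theorems thus give the optimal dependence on $\ve$, $p$, $r$ and $\|h\|$ simultaneously. When $p^2\le r/2$, the vertices are lost at a noise level of order $1/p$, whereas the abundances of all well-mixed points survive up to a constant noise level. Section~\ref{sec:hadamard} gives data for which every abundance vector is determined up to $\cO(1/\sqrt r)$, while every vertex is uncertain by $1/2$.

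Theorem~\ref{th:upper} requires the computed factor $H^*$ to be $p$-SSC. Volume minimization removes this requirement, at the cost of one more term.

\begin{theorem}\label{th:minvol}
Under Assumption~\ref{ass}, suppose that one of the following holds.
\begin{itemize}
\item[(a)] $m=r$, and $(W^*,H^*)$ is a feasible pair with $\vol(W^*)\le\vol(W^\#)$, for instance one of minimum volume.
\item[(b)] The norm is Euclidean, $(W^*,H^*)$ solves~\eqref{eq:minvol}, and $\eta$, redefined as $6\omega\sqrt r\,\ve/\sigma_r(W^\#)$, is at most $1/4$.
\end{itemize}
Then there are a permutation matrix $\Pi$ and a vector $s\in\R^r_+$ with $e^\top s\le C\,\Gamma\eta\,r$ such that, for all $i$,
\[
\|h_i^*-\Pi h_i^\#\|_1\le C\,\Gamma\eta\,\big(1+p\|h_i^\#\|\big)+s^\top h_i^\#,
\]
where $C$ is an absolute constant.
\end{theorem}

Hence min-vol NMF satisfies~\eqref{eq:H} at every point whose abundances are all $\cO(1/r)$. It also satisfies~\eqref{eq:H} on average over the data whenever the components are \emph{balanced}, that is, when the entries of $\frac1n\sum_ih_i^\#$ are $\cO(1/r)$.

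\paragraph{Outline of the paper}
Section~\ref{sec:pos} studies the matrix that links two factorizations. Section~\ref{sec:upper} proves Theorem~\ref{th:upper} and compares our bounds with earlier ones. Sections~\ref{sec:lower} and~\ref{sec:minvol} prove Theorems~\ref{th:lower} and~\ref{th:minvol}. The proofs of four lemmas are given in the Appendix.

\paragraph{Notation}
The columns of a matrix $A$ are $a_j$ and its rows are $\tilde a_i^\top$, with the exception of $H$, whose rows are $h_i^\top$. We write $\|A\|$, $\|A\|_1$ and $\|A\|_*=\sum_i\sigma_i(A)$ for the spectral, induced $\ell_1$ and nuclear norms. The positive and negative parts of a vector are $x_+,x_-\ge0$, the entrywise product is $\circ$, the unit vectors are $e_j$, and $\one_T$ is the indicator vector of $T\subseteq[r]=\{1,\dots,r\}$. The constants in $\cO(\cdot)$ are absolute. We use throughout the norm
\[
J(x):=\|x\|_1+p\|x\|.
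\]
Finally, $\zeta$ is a vector of independent uniform signs. The Khintchine inequality~\cite{Sz} states that $\E|v^\top\zeta|\ge\|v\|/\sqrt2$.

\section{Almost positive matrices: definition and properties}\label{sec:pos}

\subsection{Points of the cone $\Cp$}

\begin{lemma}\label{lem:cone}
Let $x\in\R^r$ and $t\ge0$.
\begin{itemize}
\item[(i)] If $\|x-te\|\le tq$, then $x\in\Sp$.
\item[(ii)] If $x\ge0$ and $t\ge\omega p\|x\|/r$, then $x+te\in\Cp$.
\item[(iii)] We can write $x=f-f'$ with $f,f'\in\Cp$ and $e^\top f+e^\top f'=\|x\|_1+2\omega p\|x\|\le2\omega J(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The case $t=0$ is trivial. Otherwise, squaring gives $2te^\top x\ge\|x\|^2+t^2p^2\ge2tp\|x\|$.

(ii) A vector $y$ with mean $\bar y=e^\top y/r$ lies in $\Sp$ if and only if $\|y-\bar ye\|\le r\bar y/(\omega p)$. For $y=x+te$, the left side is at most $\|x\|$, and $\bar y\ge t$.

(iii) Take $f=x_++te$ and $f'=x_-+te$ with $t=\omega p\|x\|/r$.
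\end{proof}

\subsection{The matrix $A$ linking two factorizations}

As in~\cite{Fu,BGS}, we compare two factorizations through an $r\times r$ change of coordinates. Without noise, it maps $\Cp$ into the nonnegative orthant. With noise, it has the following property.

\begin{definition}
A matrix $A\in\R^{r\times r}$ is \emph{$\eta$-positive} if, for all $f\in\Cp$,
\[
\|(Af)_-\|_1\le\eta\,e^\top f\qquad\text{and}\qquad|e^\top Af-e^\top f|\le\eta\,e^\top f.
\]
\end{definition}

This property is invariant under permutations of the rows. By Lemma~\ref{lem:cone}(iii), it implies
\begin{equation}\label{eq:mass}
|e^\top Ax-e^\top x|\le2\eta\omega J(x)\qquad\text{for all }x\in\R^r.
\end{equation}

\begin{lemma}\label{lem:link}
Under Assumption~\ref{ass}, let $(W^*,H^*)$ be feasible, with left inverse $L^*$, and let $A=L^*W^\#$. Then
\begin{itemize}
\item[(i)] $A$ is $2\eta$-positive, and $\|Ah_i^\#-h_i^*\|_1\le2\eta$ for all $i$;
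\item[(ii)] $\|(W^\#-W^*A)x\|_\bullet\le8\mu\ve\omega J(x)$ for all $x$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $f=(H^\#)^\top z$ with $z\ge0$. This covers every $f\in\Cp$ and every $h_i^\#$. The vector $f^*=(H^*)^\top z$ satisfies
\begin{equation}\label{eq:partner}
f^*\ge0,\qquad e^\top f^*=e^\top f,\qquad\|W^\#f-W^*f^*\|_\bullet\le2\ve\,e^\top f.
\end{equation}
Applying $L^*$ gives $\|Af-f^*\|_1\le2\lambda\ve\,e^\top f$, which proves (i). Next,
\[
(W^\#-W^*A)f=(I-W^*L^*)(W^\#f-W^*f^*)
\]
has norm at most $4\mu\ve\,e^\top f$. Lemma~\ref{lem:cone}(iii) then gives (ii).
\end{proof}

\subsection{Two inequalities for $\eta$-positive matrices}

The arguments of~\cite{Fu,BGS} place each row of the change of coordinates in or near the dual cone of $\Cp$. This amounts to testing each row against its own point of $\Cp$. For an $\eta$-positive matrix, doing so counts the noise $r$ times. We instead test on the order of $q^2$ rows against a single random point of $\Cp$, which reduces the loss to $\cO(r/q^2)=\cO(\omega^2)$.

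Let $d(A)$ be the vector of off-diagonal row sums, $d(A)_i=\sum_{j\ne i}a_{ij}$. We call $A$ a \emph{$\delta$-contraction} if
\[
\|Ax\|_1\le\|x\|_1+\delta J(x)\qquad\text{for all }x\in\R^r.
\]
The first inequality extends our information from $\Cp$ to the whole space, provided that $d(A)$ is small.

\begin{lemma}\label{lem:contr}
Let $A$ be $\eta$-positive and $d=d(A)$. Then $\|d_-\|_1\le16\eta\omega^2r$, and $A$ is a $\delta$-contraction with
\[
\delta=\cO\Big(\frac\omega\gamma\Big(\eta\omega^2+\frac{\|d\|_1}r\Big)\Big).
\]
\end{lemma}

The second inequality shows that $d(A)$ is small when the nuclear norm of $A$ is close to $r$. It plays the role of the determinant bound in~\cite{Fu,BGS}. Unlike the determinant, the nuclear norm changes little if the noise destroys a few singular values.

\begin{lemma}\label{lem:nuc}
Let $A$ be $\eta$-positive. After a suitable permutation of its rows,
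\[
\|A\|_*+\frac{\gamma}{10}\|d(A)\|_1\le r+\cO(\eta\omega^2r).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:pos}. To keep the random test points nonnegative, we use Riesz products, a classical device of Fourier analysis~\cite{Zy}.

\section{Robustness of $p$-SSC factorizations}\label{sec:upper}

\subsection{Contractions that are almost inverse to each other}

If a matrix and its inverse both contract the $\ell_1$ norm, the matrix is a signed permutation. Stable versions of this fact, with a small multiplicative distortion, follow from the work of Dor~\cite{Dor} and Alspach~\cite{Al}. We borrow their principle that a near isometry of $\ell_1$ has almost disjoint columns. Their hypothesis does not hold here: on a unit vector, the error $\delta J(e_j)=\delta(1+p)$ can be much larger than $1$. We replace it by three weighted estimates.

Let $\phi(v)=\max\{\|v\|_\infty,\|v\|/4\}$, and let $\phi^*$ be the dual norm.

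\begin{lemma}\label{lem:three}
Let $A$ be a $\delta$-contraction, $w\ge0$ and $x\in\R^r$.
\begin{itemize}
\item[(i)] $\sum_jw_j\phi^*(a_j)\le\|w\|_1+\cO(\delta)J(w)$.
\item[(ii)] In row $i$ of $A\Diag(w)$, select an entry of largest absolute value $\alpha_i$, and let $\rho_i$ be the Euclidean norm of the other entries. Then $\|\alpha\|_1+\frac13\|\rho\|_1\le\|w\|_1+2\delta J(w)$.
\item[(iii)] If $D$ is the diagonal part of $A$, then $\|Dx\|_1+\frac19\|(A-D)x\|_1\le\|x\|_1+2\delta J(x)$.
\end{itemize}
\end{lemma}

These estimates produce one permutation that works for all vectors at once.

\begin{lemma}\label{lem:rigid}
Let $A$ and $B$ be $\delta$-contractions such that, for all $x$,
\[
\|(AB-I)x\|_1\le\delta J(x)\qquad\text{and}\qquad|e^\top Ax-e^\top x|\le\delta J(x).
\]
Then there is a permutation matrix $\Pi$ such that $\|(A-\Pi)x\|_1=\cO(\delta)J(x)$ for all $x$.
\end{lemma}

The proofs of Lemmas~\ref{lem:three} and~\ref{lem:rigid} are in Appendix~\ref{app:rigid}.

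\subsection{Proof of Theorem~\ref{th:upper}}

Let $L^\#$ and $L^*$ be the two left inverses, and set $A=L^*W^\#$ and $B=L^\#W^*$. Lemma~\ref{lem:link} applies in both directions, so $A$ and $B$ are $2\eta$-positive. Since $I-AB=L^*(W^*-W^\#B)$, it also gives
\begin{equation}\label{eq:AB}
\|(I-AB)x\|_1\le8\eta\omega J(x).
\end{equation}
The nuclear norm is at most the sum of the Euclidean norms of the rows. By the Khintchine inequality and $J(\zeta)\le2r$,
\[
\|I-AB\|_*\le\sqrt2\,\E\|(I-AB)\zeta\|_1=\cO(\eta\omega r).
\]
We now use two standard inequalities~\cite[Chapter~3]{HJ}, namely $\sum_i\sqrt{\sigma_i(AB)}\le\sum_i\sqrt{\sigma_i(A)\sigma_i(B)}$ and $\sum_i|1-\sigma_i(AB)|\le\|I-AB\|_*$. Since $\sqrt\sigma\ge1-|1-\sigma|$, they give
\[
\|A\|_*+\|B\|_*\ge2\sum_i\sqrt{\sigma_i(AB)}\ge2r-\cO(\eta\omega r).
\]
Adding the inequalities of Lemma~\ref{lem:nuc} for $A$ and $B$, we obtain matrices $A'$ and $B'$, equal to $A$ and $B$ up to the order of the rows, with
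\[
\|d(A')\|_1+\|d(B')\|_1=\cO(\eta\omega^2r/\gamma).
\]
By Lemma~\ref{lem:contr}, $A'$ and $B'$ are $\cO(\Gamma\eta)$-contractions, and hence so are $A$ and $B$. In view of~\eqref{eq:mass} and~\eqref{eq:AB}, Lemma~\ref{lem:rigid} gives a permutation matrix $\Pi$ such that
\[
\|(A-\Pi)x\|_1=\cO(\Gamma\eta)J(x)\qquad\text{for all }x.
\]
Taking $x=h_i^\#$ and using Lemma~\ref{lem:link}(i) proves~\eqref{eq:H}.

For~\eqref{eq:W}, write $W^\#-W^*\Pi=(W^\#-W^*A)+W^*(A-\Pi)$. Since $J(e_j)\le2p$,
\[
\|(W^\#-W^*\Pi)e_j\|_\bullet\le16\mu\ve\omega p+\cO(\Gamma\eta p)\max_k\|w_k^*\|_\bullet.
\]
Finally, $1=\|L^*w_k^*\|_1\le\lambda\|w_k^*\|_\bullet$, so $\mu\ve\le\eta\|w_k^*\|_\bullet$ and the second term absorbs the first. \qed

\subsection{Comparison with earlier robustness results}

\begin{itemize}
\item \emph{Min-vol NMF under the $p$-SSC.} The closest work is~\cite{BGS}. For $p^2=r/2$, its general theorem requires Euclidean noise $\ve=\cO(\sigma_r(W^\#)/r^{9/2})$, and its error bound is proportional to $\sqrt\ve$. For the same problem~\eqref{eq:minvol} and balanced, well-mixed data, Theorem~\ref{th:minvol}(b) bounds the mean $\ell_1$ error on the abundances by $\cO(\sqrt r\,\ve/\sigma_r(W^\#))$. This is informative for noise larger by a factor of order $r^4$. Our bound is an average, whereas that of~\cite{BGS} holds for every vertex. Theorem~\ref{th:upper} gives the same rate for every well-mixed point, with a different estimator.

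\item \emph{Separable NMF.} Robustness to $\ell_1$ noise goes back to~\cite{AGKM}. Gillis and Luce~\cite{GL} obtain a noise tolerance independent of the rank by linear programming, when the vertices have no near duplicates. Klopp et al.~\cite{KPST} estimate topic proportions in the presence of pure documents. These methods are efficient, but they require $p=1$. Theorem~\ref{th:upper} shows that independence of the rank persists up to $p$ of order $\sqrt r$.

\item \emph{Other nonseparable models.} Chen et al.~\cite{CHYL} bound the error on the topics under a scattering condition, for a fixed number of topics. Javadi and Montanari~\cite{JM} recover the vertices under a quantitative uniqueness assumption. Li et al.~\cite{LGZ} estimate a simplex from uniform samples, with a noise tolerance that decreases with the dimension. These results concern the simplex or its vertices, and do not cover the regime in which the vertices cannot be identified.
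\end{itemize}

\section{Lower bounds}\label{sec:lower}

In this section $m=r$, $\mu=1$, and the noise is measured in the $\ell_1$ norm. Let $K=\Cp\cap\Delta^r$. Since $K$ is compact and convex, there are polytopes $P$ with $K\subseteq P\subseteq\Delta^r$ that are arbitrarily close to $K$. Any row stochastic matrix whose rows include the vertices of such a polytope is $p$-SSC.

\subsection{An example in which every vertex is lost}\label{sec:hadamard}

Let $r\ge4$ be a power of two and $p^2=r/2$. In the Sylvester--Hadamard matrix, replace the all-ones column by a copy of another column. The resulting matrix $Z$ has entries $\pm1$, zero column sums, and $\|Z\|\le\sqrt{2r}$. The matrices
\[
W_\pm=\tfrac34I+\tfrac1{4r}(ee^\top\pm Z)
\]
are column stochastic, and $\|W_\pm x\|_1\ge\frac12\|x\|_1$. Let the rows of $H$ be the vertices of a polytope $P$ as above, chosen so that $\|h_i\|\le2/p$, and let $X=\frac12(W_++W_-)H^\top$. Then
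\[
\|x_i-W_\pm h_i\|_1=\tfrac1{4r}\|Zh_i\|_1\le\tfrac{\sqrt2}{4}\|h_i\|\le\tfrac1p.
\]
Both pairs $(W_\pm,H)$ are thus feasible, with $\ve=1/p$ and $\lambda=2$. Every column of $W_+$ is at $\ell_1$ distance at least $1/2$ from every column of $W_-$. Yet, by Theorem~\ref{th:upper}, every feasible $p$-SSC factorization recovers every $h_i$ up to $\cO(1/\sqrt r)$.

\subsection{Proof of Theorem~\ref{th:lower}}

\paragraph{A shear that almost preserves the simplex on $K$}
Let $T=[\ell]$ and $v=\one_T-\frac\ell re$. Let $u$ be supported outside $T$, with $\lfloor(r-\ell)/2\rfloor\ge r/6$ entries equal to $1/r$, as many equal to $-1/r$, and the others zero. Then $e^\top u=e^\top v=v^\top u=0$. Set
\[
A=I+\tau uv^\top,\qquad \tau=\min\Big\{\frac12,\ \frac{\omega^3\ve\,(1+p/\sqrt\ell)}{100}\Big\}.
\]
We have $A^{-1}=I-\tau uv^\top$, $e^\top A=e^\top$ and $\|A^{\pm1}\|_1\le3/2$.

Let $h\in K$, so that $\|h-e/r\|\le1/(p\omega)$. Since $\|v\|_\infty\le1$ and $\|v\|\le\sqrt\ell$,
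\[
\tau|v^\top h|\le\beta:=\frac{\tau}{\max\{1,p\omega/\sqrt\ell\}}\le\frac{3\tau}{\omega(1+p/\sqrt\ell)},
\]
where we used $\omega\le1+p/q\le1+p\omega/\sqrt\ell$. Each entry of $A^{\pm1}h$ differs from that of $h$ by at most $\beta/r\le1/(2r)$, so it can be negative only if $h_j<1/(2r)$. The number $N$ of such indices satisfies $N/(2r)^2\le1/(p\omega)^2$, that is, $Np^2\le4rq^2$. Adding $Nq^2\le rq^2$ gives $N\le5q^2$.

A vector $y$ with $e^\top y=1$ is at $\ell_1$ distance $2\|y_-\|_1$ from $\Delta^r$. Hence $A^{\pm1}h$ is within $10\beta/\omega^2\le0.3\,\ve$ of $\Delta^r$.

\paragraph{The two factorizations}
Choose the polytope $P$ so close to $K$ that $A^{\pm1}z$ is within $\ve/2$ of $\Delta^r$ for all $z\in P$. Let $\pi(y)$ be a point of $\Delta^r$ nearest to $y$ in the $\ell_1$ norm. The first pair of abundance vectors is
\[
h_1^\#=\tfrac12\big(\one_T/\ell+e/r\big),\qquad h_1^*=Ah_1^\#=h_1^\#+\tfrac\tau2(1-\ell/r)\,u\in\Delta^r.
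\]
The other pairs $(h_i^\#,h_i^*)$ are $(z,\pi(Az))$ and $(\pi(A^{-1}z),z)$, where $z$ runs over the vertices of $P$. Both $H^\#$ and $H^*$ are $p$-SSC, and $\|Ah_i^\#-h_i^*\|_1\le\ve$ for all $i$.

Let $W^*=\frac12I+\frac1{2r}ee^\top$, $W^\#=W^*A$ and $x_i=W^*h_i^*$. Both matrices are column stochastic, because the entries of $A$ are at least $-1/r$. Moreover, $\|(W^*)^{-1}\|_1\le3$ and $\|(W^\#)^{-1}\|_1\le9/2$. Both pairs are therefore feasible.

\paragraph{Distance between the factorizations}
The norm of $h_1^\#$ is in the stated range. All its entries are at least $1/(2r)$, while at least $r/6$ entries of $h_1^*$ are at most $1/(2r)-\tau/(4r)$. Hence $\|h_1^*-\Pi h_1^\#\|_1\ge\tau/24$ for every $\Pi$.

For $\ell=1$, the vector $w_1^\#-w_1^*=\frac\tau2(1-1/r)u$ has $\ell_1$ norm between $\tau/9$ and $1/4$. The columns of $W^*$ are at mutual distance $1$, so $w_1^\#$ is at distance at least $\tau/9$ from each of them. Both claims follow from the definition of $\tau$. \qed

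\section{Robustness of min-vol NMF}\label{sec:minvol}

For $\ell_1$ noise, the bound on the left inverse in Definition~\ref{def:feas} prevents the simplex from collapsing. For example, let $X=(H^\#)^\top$ with $\|h_i^\#\|\le2/p$. Replacing the first vertex by the second moves each point by at most $4/p$, so without that bound the minimum volume is zero as soon as $\ve\ge4/p$.

\begin{proof}[Proof of Theorem~\ref{th:minvol}]
We first show that, in both cases, $A=L^*W^\#$ satisfies Lemma~\ref{lem:link}(i) and
\begin{equation}\label{eq:big}
\|A\|_*\ge r|\det A|^{1/r}\ge(1-\eta)r.
\end{equation}
The first inequality is AM--GM. In case (a), Lemma~\ref{lem:link} applies, and $\det(A)^2=\vol(W^\#)/\vol(W^*)\ge1$.

In case (b), let $x=W^\#z$. By Lemma~\ref{lem:cone}(iii), $z=f-f'$ with $f,f'\in\Cp$ and
\[
e^\top f+e^\top f'\le3\omega\sqrt r\,\|z\|\le\frac{\eta}{2\ve}\|x\|.
\]
Applying~\eqref{eq:partner} to $f$ and $f'$ gives a vector $y$ with
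\[
\|y\|_1\le\frac\eta{2\ve}\|x\|\qquad\text{and}\qquad\|x-W^*y\|\le\eta\|x\|.
\]
Let $Q$ be the orthogonal projector onto the range of $W^*$. Then $\|Qx\|\ge\sqrt{1-\eta^2}\,\|x\|$ on the range of $W^\#$. Hence $W^*$ has rank $r$, and $Q$ maps the range of $W^\#$ onto that of $W^*$.

Let $L^*$ be the pseudoinverse of $W^*$, and let $\lambda^*$ be its norm from $\ell_2$ to $\ell_1$. This norm is attained at a unit vector $Qx$ with $x$ in the range of $W^\#$. Since $L^*Qx=y+L^*(x-W^*y)$,
\[
\lambda^*\sqrt{1-\eta^2}\le\frac\eta{2\ve}+\lambda^*\eta.
\]
As $\eta\le1/4$, we get $\lambda^*\ve\le\eta$, which is all that the proof of Lemma~\ref{lem:link}(i) needs from $L^*$. Finally, $W^*A=QW^\#$, so
\[
\det(A)^2\vol(W^*)=\vol(QW^\#)\ge(1-\eta^2)^r\vol(W^\#)\ge(1-\eta^2)^r\vol(W^*).
\]
This proves~\eqref{eq:big}.

We now treat both cases together. Relabel the components of $(W^*,H^*)$ so that the rows of $A$ are ordered as in Lemma~\ref{lem:nuc}. By~\eqref{eq:big}, $\|d(A)\|_1=\cO(\eta\omega^2r/\gamma)$. By Lemma~\ref{lem:contr}, $A$ is a $\delta$-contraction with $\delta=\cO(\Gamma\eta)$. Also,
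\[
r-\tr A=r-e^\top Ae+e^\top d(A)\le\cO(\Gamma\eta r).
\]
Lemma~\ref{lem:three}(iii), applied to the indicator vector of $\{j\mid a_{jj}>1\}$, gives $\sum_j(a_{jj}-1)_+\le4\delta r$. Therefore
\[
\sum_j|1-a_{jj}|=r-\tr A+2\sum_j(a_{jj}-1)_+=\cO(\Gamma\eta r).
\]
By Lemma~\ref{lem:three}(iii) again, for every $h\in\Delta^r$,
\[
\|(A-I)h\|_1\le\|(D-I)h\|_1+\|(A-D)h\|_1\le10\sum_j|1-a_{jj}|\,h_j+18\delta J(h).
\]
The theorem follows from Lemma~\ref{lem:link}(i), with $s_j=10|1-a_{jj}|$.
\end{proof}

\section{Conclusion}

Under the $p$-SSC, the two factors of an NMF do not tolerate the same amount of noise. In total variation, and for $p^2\le r-4$, the abundances of well-mixed points tolerate noise of order $(1-p^2/r)^{3/2}$, and the vertices tolerate $p$ times less. A large uncertainty on the vertices therefore does not, by itself, make the abundances unreliable.

\paragraph{Further research}
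Our results concern identifiability, and we do not give a polynomial-time algorithm that achieves them. The absolute constants are large and have not been optimized. The factor $\gamma^{-2}$, which matters only for $p^2>r-4$, has no matching lower bound. We also do not know whether the term $s^\top h_i^\#$ in Theorem~\ref{th:minvol} is needed for exact minimizers of the volume.

\appendix

\section{Proofs for $\eta$-positive matrices}\label{app:pos}

Both proofs use the following random vector. Given an integer $1\le k\le r$, let $S$ be a uniformly random $k$-element subset of $[r]$, independent of $\zeta$, and set
\[
g=e-\sum_{i\in S}\zeta_ie_i.
\]
Then $g\ge0$, $\|g-e\|=\sqrt k$ and $\E[g\mid S]=e$. Given $S$ and given $\zeta_i=1$ for some fixed $i\in S$, the mean of $g$ is $e-e_i$, so the mean of $(Ag)_i$ is $d(A)_i$.

We also use the following consequence of the definition: if $f\in\Cp$, then any subset of the entries of $Af$ has sum at least $-\eta\,e^\top f$.

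\subsection{Proof of Lemma~\ref{lem:contr}}

Take $k=\max\{1,\lfloor q^2/4\rfloor\}$, so that $k\ge q^2/8$. We have $\sqrt k\le(1-\gamma/2)q$. This is clear for $q\ge2$, and for $1<q<2$ it reads $1\le q(3-q)/2$. By Lemma~\ref{lem:cone}(i), $g-\frac\gamma2e\in\Sp$.

Let $x\ge0$ and $t\ge2\omega p\|x\|/(\gamma r)$. By Lemma~\ref{lem:cone}(ii), the nonnegative vector
\[
x+tg=\big(x+\tfrac{t\gamma}2e\big)+t\big(g-\tfrac\gamma2e\big)
\]
is a sum of two points of the convex cone $\Sp$, so it lies in $\Cp$. Sum the entries of $A(x+tg)$ over the indices $i\in S$ such that $\zeta_i=1$ and $(Ax+td)_i<0$. Taking expectations gives
\[
-\frac k{2r}\|(Ax+td)_-\|_1\ge-\eta\,(\|x\|_1+tr),
\]
and hence
\[
\|(Ax+td)_-\|_1\le16\eta\omega^2(\|x\|_1+tr).
\]
The choice $x=0$, $t=1$ proves the bound on $d_-$. The choice $t=2\omega p\|x\|/(\gamma r)$ gives
\[
\|(Ax)_-\|_1\le t\|d\|_1+16\eta\omega^2(\|x\|_1+tr)=\cO\Big(\frac\omega\gamma\Big(\eta\omega^2+\frac{\|d\|_1}r\Big)\Big)J(x).
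\]
Since $\|Ax\|_1=e^\top Ax+2\|(Ax)_-\|_1$, the contraction inequality for $x\ge0$ follows from~\eqref{eq:mass}. For general $x$, apply it to $x_+$ and $x_-$, and use $J(x_+)+J(x_-)\le2J(x)$. \qed

\subsection{Proof of Lemma~\ref{lem:nuc}}

Let $U$ be an orthogonal matrix with $\tr(U^\top A)=\|A\|_*$. Each row and each column of $U$ has at most one entry larger than $1/\sqrt2$. Permute the rows of $A$ and $U$ together so that all such entries are on the diagonal, and let $d=d(A)$.

For $1<\theta\le\sqrt2$, set $V=I+\theta(U-I)$. Then $\|V\|\le2\theta-1<2$, and all entries of $V$ lie in $[-2,1]$. Since $\tr A=e^\top Ae-e^\top d$,
\begin{equation}\label{eq:Phi}
\Phi:=\sum_i\tilde a_i^\top(e-\tilde v_i)=\theta\big(e^\top Ae-\|A\|_*\big)-(\theta-1)\,e^\top d.
\end{equation}
We prove below that
\begin{equation}\label{eq:Philow}
\Phi\ge-\tau\|d\|_1-\cO(\eta\omega^2r),
\end{equation}
with $(\theta,\tau)=(1+\gamma/3,\,0)$ if $q^2<128$, and $(\theta,\tau)=(\sqrt2,\,1/4)$ otherwise.

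This implies the lemma. Indeed, $e^\top Ae\le(1+\eta)r$ because $e\in\Cp$, and $e^\top d=\|d\|_1-2\|d_-\|_1\ge\|d\|_1-32\eta\omega^2r$ by Lemma~\ref{lem:contr}. Thus~\eqref{eq:Phi} and~\eqref{eq:Philow} give
\[
\|A\|_*+\frac{\theta-1-\tau}{\theta}\|d\|_1\le r+\cO(\eta\omega^2r),
\]
and the coefficient of $\|d\|_1$ is at least $\gamma/10$ in both cases.

\paragraph{The case $q^2<128$}
Here $\|\tilde v_i\|\le1+2\gamma/3\le q$, so $e-\tilde v_i\in\Cp$ by Lemma~\ref{lem:cone}(i). Each term of $\Phi$ is at least $-\eta\,e^\top(e-\tilde v_i)\ge-3\eta r$. Since $r\le128\omega^2$, we obtain~\eqref{eq:Philow}.

\paragraph{The case $q^2\ge128$}
Take $k=\lfloor q^2/128\rfloor\ge q^2/256$. Let $\xi_1,\dots,\xi_r$ be independent of each other and of $(S,\zeta)$, each equal to $1$ with probability $1/3$ and to $-1/2$ otherwise. They have mean $0$ and variance $1/2$. Define the Riesz product $f\in\R^r$ and the scalar $t$ by
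\[
f_j=\prod_{l\in S}(1-\xi_lv_{lj}),\qquad t=\frac{\|f-e\|^2}{2q^2}.
\]
Every factor is nonnegative, because $v_{lj}\in[-2,1]$, and $\E f=e$. By AM--GM, $\|f-e\|\le q+tq/2$. Since $\sqrt k\le q/2$,
\[
\|f+tg-(1+t)e\|\le\|f-e\|+t\sqrt k\le(1+t)q.
\]
By Lemma~\ref{lem:cone}(i), $f+tg\in\Cp$ for every outcome.

Let $\mathcal E_i$ be the event that $i\in S$ and $\xi_i=\zeta_i=1$. It has probability $k/(6r)$. On this event, $f_j=(1-v_{ij})f_j'$, where $f_j'$ is the product over $l\in S\setminus\{i\}$. The conditional mean of $f_j'$ is $1$, so
\[
\E[f\mid\mathcal E_i]=e-\tilde v_i.
\]
To bound the variance, let $Y_j=\frac12\sum_{l\in S\setminus\{i\}}v_{lj}^2$. The columns of $V$ have norm at most $2$, so $0\le Y_j\le2$ and $\E[Y_j\mid\mathcal E_i]\le2\frac{k-1}{r-1}\le2k/r$. Given $S$ and $\mathcal E_i$, the second moment of $f_j'$ is
\[
\prod_{l\in S\setminus\{i\}}\big(1+\tfrac12v_{lj}^2\big)\le\exp(Y_j)\le1+3.2\,Y_j.
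\]
Hence $\Var(f_j'\mid\mathcal E_i)\le6.4\,k/r$, and
\[
\E\big[\|f-e\|^2\mid\mathcal E_i\big]=\|\tilde v_i\|^2+\sum_j(1-v_{ij})^2\Var(f_j'\mid\mathcal E_i)\le4+9\cdot6.4\,k\le64k.
\]
It follows that $t_i:=\E[t\mid\mathcal E_i]\le32k/q^2\le1/4$. The same computation without conditioning gives $\E\|f-e\|^2\le6.4\,k$, so $\E t\le1/4$.

The scalar $t$ does not depend on $\zeta$. Therefore $\E[tg]=(\E t)\,e$ and $\E[t(Ag)_i\mid\mathcal E_i]=t_id_i$. Now sum the entries of $A(f+tg)$ over the indices $i$ for which $\mathcal E_i$ occurs, and take expectations:
\[
\frac k{6r}\Big(\Phi+\sum_it_id_i\Big)\ge-\eta\,\E\,e^\top(f+tg)\ge-\frac54\eta r.
\]
Since $0\le t_i\le1/4$ and $r/k\le256\omega^2$, this proves~\eqref{eq:Philow}. \qed

\section{Proofs for $\delta$-contractions}\label{app:rigid}

\subsection{Proof of Lemma~\ref{lem:three}}

(i) For each $j$, choose a vector $v_j=(v_{ij})_i$ with $\phi(v_j)=1$ and $a_j^\top v_j=\phi^*(a_j)$. Define $y_j=w_j\prod_i(1+\zeta_iv_{ij})$. Since $|v_{ij}|\le1$ and $\|v_j\|\le4$,
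\[
y_j\ge0,\qquad\E y_j=w_j,\qquad\E y_j^2\le\exp(16)\,w_j^2,\qquad\E[\zeta_iy_j]=w_jv_{ij}.
\]
Hence
\[
\sum_jw_j\phi^*(a_j)=\E[\zeta^\top Ay]\le\E\|Ay\|_1\le\|w\|_1+\exp(8)\,\delta J(w).
\]

(ii) Let $\xi=2\zeta\circ\chi$, where $\chi$ is uniform on $\{0,1\}^r$ and independent of $\zeta$. Since $\E|\xi_j|=1$ and $|\xi_j|\le2$,
\[
\E\|A(w\circ\xi)\|_1\le\|w\|_1+2\delta J(w).
\]
The $i$th entry of $A(w\circ\xi)$ is $\pm\alpha_i\xi_j+Y$, where $j$ is the selected column and $Y$ is centered and independent of $\xi_j$. Conditioning on $\xi_j$ shows that its expected absolute value is at least $\alpha_i+\frac12\E|Y|$. Jensen's inequality in $\chi$, followed by the Khintchine inequality, gives $\E|Y|\ge\rho_i/\sqrt2$. It remains to sum over $i$ and to note that $2\sqrt2<3$.

(iii) Let the $\xi_j$ now be independent and uniform on $\{2,0,-1\}$, so that $\E|\xi_j|=1$ and $\E\xi_j=1/3$. As before, $\E\|A(x\circ\xi)\|_1\le\|x\|_1+2\delta J(x)$. Write $y=Dx$ and $z=(A-D)x$. By Jensen's inequality conditionally on $\xi_i$,
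\[
\E\big|(A(x\circ\xi))_i\big|\ge\tfrac13\Big(\big|2y_i+\tfrac{z_i}3\big|+\big|\tfrac{z_i}3\big|+\big|-y_i+\tfrac{z_i}3\big|\Big)\ge|y_i|+\tfrac19|z_i|.
\]
Summing over $i$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

If $\delta>1$, any permutation works, so assume that $\delta\le1$. Call a vector $z$ \emph{negligible} if $z^\top w\le\cO(\delta)J(w)$ for all $w\ge0$. This property is preserved by adding two such vectors and by decreasing entries. If $z$ is negligible and $z_j\ge1/4$ on a set $N$, then $\one_N$ is negligible, as one sees by testing $z$ against $w\circ\one_N$.

Since $\phi(v)\le\|v\|$ and $\phi(e_i\pm e_l)=1$ for $i\ne l$, every vector $a$ satisfies
\begin{equation}\label{eq:phi}
\phi^*(a)\ge\|a\|\qquad\text{and}\qquad\phi^*(a)\ge|a_i|+|a_l|\quad(i\ne l).
\end{equation}
Define the sets of exceptional columns
\[
N_A=\{j\mid\phi^*(a_j)>5/4\},\qquad N_B=\{i\mid\phi^*(b_i)>5/4\}.
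\]
By Lemma~\ref{lem:three}(i), the vector $(\phi^*(a_j)-1)_j$ is negligible. Hence $\one_{N_A}$ is negligible, and so is $\one_{N_B}$.

\paragraph{Step 1: the columns of $B$ are almost disjoint}
Let $u\ge0$ vanish on $N_B$, and let $M=B\Diag(u)$. In row $j$ of $M$, let $i(j)$ be the position of an entry of largest absolute value $\alpha_j$, and let $\rho_j$ be the Euclidean norm of the other entries. By Lemma~\ref{lem:three}(ii) applied to $B$,
\begin{equation}\label{eq:up}
\|\alpha\|_1+\tfrac13\|\rho\|_1\le\|u\|_1+2\delta J(u).
\end{equation}
By~\eqref{eq:phi}, $\|\alpha\|^2+\|\rho\|^2=\sum_iu_i^2\|b_i\|^2\le(5/4)^2\|u\|^2$. Together with~\eqref{eq:up}, this shows that $J(\alpha)$ and $J(\rho)$ are $\cO(J(u))$. Since $AB$ is close to the identity,
\begin{equation}\label{eq:tr}
\sum_ja_j^\top\tilde m_j=\tr(AM)=\E\big[\zeta^\top AB(u\circ\zeta)\big]\ge\|u\|_1-\delta J(u).
\end{equation}
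On the other hand, $\phi(\tilde m_j)\le\alpha_j+\rho_j/4$. Lemma~\ref{lem:three}(i), with $w=\alpha+\rho/4$, therefore gives
\[
\tr(AM)\le\|\alpha\|_1+\tfrac14\|\rho\|_1+\cO(\delta)J(u).
\]
Comparing with~\eqref{eq:up} and~\eqref{eq:tr}, and using $\frac14<\frac13$, we obtain $\|\rho\|_1=\cO(\delta)J(u)$.

\paragraph{Step 2: most rows of $A$ have a large entry}
Let $\nu_i=\max_{j\notin N_A}|a_{ij}|$, with $\nu_i=0$ if there is no such $j$. By~\eqref{eq:phi}, $\nu_i\le5/4$. Keep $u$ as in Step 1, and let $y=\rho+\alpha\circ\one_{N_A}$. Separating the entry $i(j)$ from the rest of row $j$ gives
\[
a_j^\top\tilde m_j\le\nu_{i(j)}\alpha_j+\phi^*(a_j)\,y_j.
\]
We have $J(y)=\cO(J(u))$. By Step 1 and because $\one_{N_A}$ is negligible, $\|y\|_1=\cO(\delta)J(u)$. Lemma~\ref{lem:three}(i) then yields $\sum_j\phi^*(a_j)y_j=\cO(\delta)J(u)$. For the other term, Lemma~\ref{lem:three}(ii), applied to $B$ with $w=\nu\circ u$, gives
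\[
\sum_j\nu_{i(j)}\alpha_j\le\sum_j\max_i|b_{ji}|\nu_iu_i\le\nu^\top u+3\delta J(u).
\]
By~\eqref{eq:tr}, we conclude that $(e-\nu)^\top u\le\cO(\delta)J(u)$ for all $u\ge0$ that vanish on $N_B$. The vector $\nu$ does not depend on $u$. Since $e-\nu\le e$ and $\one_{N_B}$ is negligible, $e-\nu$ is negligible.

\paragraph{Step 3: the permutation}
Let $N=\{i\mid\nu_i\le2/3\}$. By Step 2, $\one_N$ is negligible. For $i\notin N$, choose $j(i)\notin N_A$ with $|a_{i,j(i)}|=\nu_i$. These columns are distinct, by~\eqref{eq:phi} and because $\frac23+\frac23>\frac54$. We can therefore extend $i\mapsto j(i)$ to a permutation of $[r]$.

The rest of the proof does not involve $B$, and the two hypotheses on $A$ alone are invariant under permutations of its columns. We may thus assume that $j(i)=i$. Let $D$ be the diagonal part of $A$. For every $i$,
\[
1-|a_{ii}|\le(1-\nu_i)+(\one_N)_i,
\]
so the vector $(1-|a_{ii}|)_i$ is negligible. By Lemma~\ref{lem:three}(iii),
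\[
\|(A-D)x\|_1\le9\sum_i(1-|a_{ii}|)|x_i|+18\delta J(x)\le\cO(\delta)J(x).
\]
Together with $|e^\top Ax-e^\top x|\le\delta J(x)$, this gives $|e^\top(D-I)x|=\cO(\delta)J(x)$ for all $x$. Changing the signs of the entries of $x$ does not change $J(x)$, so $\|(D-I)x\|_1=\cO(\delta)J(x)$ as well. Adding the two bounds gives $\|(A-I)x\|_1=\cO(\delta)J(x)$. \qed

\end{document}
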